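# Harmonic model predictive control over a band of frequencies: when an exact semidefinite formulation exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic model predictive control (HMPC) uses a sinusoidal artificial reference of fixed frequency and leads to a second-order cone program. This article asks whether the frequency can be left free within an interval while keeping an exact conic formulation. We allow sums of sinusoids with free frequencies and impose the constraints of HMPC on the sum of their amplitudes. If every constrained output is driven by a single input, with no poles or zeros in the band, and every input drives some constrained output, the result is exactly a semidefinite program. The controller remains feasible when the reference frequency jumps within the band. In contrast, for every input polytope other than a parallelotope, and every band, there is a stable plant whose feasibility region has no semidefinite representation, for any prediction horizon. For that plant, neither does the convex hull of the fixed-frequency feasibility regions.

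## I. Introduction

Model predictive control (MPC) for tracking makes an artificial reference part of the optimization problem, so that feasibility does not depend on the desired reference. The artificial reference is a steady state in [1] and a periodic trajectory in [2]. In [3], Krupa, Limon and Alamo take it to be a sinusoid. In [4], Krupa, Limon, Bemporad and Alamo extend this formulation, HMPC, to sinusoidal references. They obtain a second-order cone program whose size is independent of the period.

The frequency is the one parameter of the sinusoid that is not a decision variable. It enters the constraints, so it shapes the domain of attraction, and the recursive feasibility result of [4] does not cover changes in it. When the reference does not dictate it, it is tuned with the guidelines of [3, §VI]. It is thus natural to ask whether one convex problem, written with finitely many linear matrix inequalities (LMIs), can use all the frequencies of an interval at once.

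When each input drives only one constrained output, known results give the answer. The constraint is then an atomic norm bound, whose LMI form follows from the Kalman–Yakubovich–Popov (KYP) lemma [5]–[7]. HMPC, however, typically bounds several outputs that share an input. The dual inequality then contains a sum of moduli of different transfer functions, which is not rational. Scheiderer's theorem on convex hulls of curves [8] does not apply directly either, since frequency and phase together sweep a surface.

In this article we prove one result in each direction.

- For *separable* constraints, which allow any number of state and input bounds on each input channel, a finite LMI is exact (Theorem 3). The resulting controller has a domain of attraction that contains those of HMPC for all frequencies of the band (Theorems 1 and 2).
- For input constraints given by a polytope, the feasibility region has an exact LMI for all plants and horizons if and only if the polytope is a parallelotope (Theorem 4 and Corollary 1). A hexagon, for instance, fails on arbitrarily narrow bands.

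The negative result builds on Scheiderer's sums-of-squares criterion [9], and on local expansions as in [9], [10]. Sums of squares with fractional exponents were used for this purpose by Bodirsky, Kummer and Thom [11]. Netzer, Plaumann and Schweighofer [12] showed that a non-exposed face obstructs exact Lasserre relaxations, though not general LMI representations. In our setting, sweeping a non-exposed point along the frequency axis obstructs all of them.

*Notation.* The imaginary unit is $\mathrm j$. Inequalities, moduli and minima of vectors are componentwise, and $\beta_+=\max\{\beta,0\}$. The linear part of an affine function $s$ is $s'$, extended linearly to complex vectors. A parallelotope is an invertible affine image of a cube. A set is *semidefinite representable* (SDR) if it is a projection of the solution set of an LMI. This property is preserved by affine images and preimages, finite intersections, closures and conic duals; see [9].

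## II. Admissible signals over a frequency band

Consider a controllable system and constraints
$$x(t+1)=Ax(t)+Bu(t),\qquad \underline y\le Ex(t)+Fu(t)\le\overline y, \tag{1}$$
with $n_u$ inputs and $n_y$ constrained outputs. Fix a margin $\sigma>0$. A *band* is a compact interval $W\subset(0,\pi)$ of positive length. We assume throughout that $e^{\mathrm jw}$ is not an eigenvalue of $A$ for $w\in W$, and write
$$G(z)=(zI-A)^{-1}B,\qquad Y(z)=EG(z)+F.$$

**Definition 1 (Band signal).** An *oscillation with amplitude bound* $a\in\mathbb R^{n_y}$ is a finite sum
$$\tilde u(k)=\operatorname{Re}\sum_l\hat u_le^{\mathrm jw_lk},\qquad \tilde x(k)=\operatorname{Re}\sum_lG(e^{\mathrm jw_l})\hat u_le^{\mathrm jw_lk},$$
where $w_l\in W$, $\hat u_l\in\mathbb C^{n_u}$ and $\sum_l|Y(e^{\mathrm jw_l})\hat u_l|\le a$. A *band signal* is the sum of such an oscillation and a steady state $(x_e,u_e)$ satisfying
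$$\underline y+\sigma+a\le Ex_e+Fu_e\le\overline y-\sigma-a. \tag{2}$$

Band signals satisfy (1) with margin $\sigma$, and they form a convex, shift-invariant set. Those with a single term of frequency $w$ are exactly the artificial references of [4].

Let $\mathcal X_0(W)$ be the set of states of band signals. Let $\mathcal X_N(W)$ be the set of states that can be steered to $\mathcal X_0(W)$ in $N$ steps subject to (1). Define $\mathcal X_N(w)$ in the same way with the single frequency $w$. This is the feasibility region of HMPC, and
$$\operatorname{conv}\bigcup_{w\in W}\mathcal X_N(w)\subseteq\mathcal X_N(W).$$

The samples of oscillations form the convex cone
$$\mathcal K_N=\{(\zeta,a):\ \zeta=(\tilde x(0),\tilde u(0),\dots,\tilde u(N-1))\text{ for an oscillation with bound }a\}.$$
The set $\mathcal X_N(W)$ is obtained from $\mathcal K_N$ by adding variables and linear constraints and projecting. It is therefore SDR whenever $\mathcal K_N$ is.

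**Definition 2 (Separable constraints).** The constraints are *separable on $W$* if, after an invertible linear change of input coordinates:

1. every row of $Y(z)$ has exactly one entry that is not identically zero;
2. every column has at least one such entry;
3. none of these entries vanishes at $e^{\mathrm jw}$ for any $w\in W$.

Any single-input system whose constrained outputs have no zeros in the band qualifies, as does any decoupled collection of such systems.

In the coordinates of Definition 2, let $e_m$ be the $m$-th unit vector and
$$\Gamma_m(w)=\big(G(e^{\mathrm jw})e_m,\ e_m,\ e^{\mathrm jw}e_m,\ \dots,\ e^{\mathrm j(N-1)w}e_m\big).$$

**Proposition 1.** *For separable constraints, $\mathcal K_N$ is closed, and $\|\zeta\|\le C\|a\|$ on it for some $C$. Its dual cone consists of the pairs $(\gamma,\lambda)$ with $\lambda\ge0$ and*
$$|\gamma^\top\Gamma_m(w)|\le\sum_i\lambda_i|Y_{im}(e^{\mathrm jw})|\quad\text{for all }w\in W\text{ and all }m. \tag{3}$$

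*Proof.* Separability gives $|Y\hat u|=\sum_m|Ye_m||\hat u_{(m)}|$. Hence $\mathcal K_N$ is generated by the vectors $(\operatorname{Re}(e^{\mathrm j\phi}\Gamma_m(w)),|Y(e^{\mathrm jw})e_m|)$ and $(0,e_i)$. These form a compact set on which $\sum_ia_i>0$, which proves the first two claims. Minimizing over $\phi$ gives (3). ∎

When $E=0$, we write $\mathcal U=\{u:\underline y+\sigma\le Fu\le\overline y-\sigma\}$ and assume that it is bounded with nonempty interior. Every full-dimensional polytope can be written in this way.

**Proposition 2.** *Let $E=0$. Then (2) holds for some amplitude bound $a$ if and only if*
$$\sum_l|s'(\hat u_l)|\le s(u_e)\quad\text{for every affine }s\text{ that is nonnegative on }\mathcal U. \tag{4}$$

*Proof.* With the smallest bound $a$, (2) is (4) for the $2n_y$ functions that define $\mathcal U$. By Farkas' lemma, every other $s$ is a nonnegative combination of these and the constant $1$. The triangle inequality concludes the proof. ∎

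## III. HMPC over a frequency band

At time $t$ we are given a harmonic reference of frequency $w\in W$, which may differ from the previous frequency. As in [4], we use a harmonic signal
$$x_h^k=x_e+x_s\sin(wk)+x_c\cos(wk),\qquad u_h^k=u_e+u_s\sin(wk)+u_c\cos(wk),$$
whose parameters $\mathbf h$ are decision variables. Let $\mathcal D_w$ be the subspace of parameters for which this signal satisfies the dynamics. Write $y_e=Ex_e+Fu_e$, and similarly $y_s$ and $y_c$.

The offset cost $V_h$ is that of [4]. It is a positive definite quadratic form in the difference between $\mathbf h$ and the parameters of the reference, with equal weights on the sine and cosine terms. It is unchanged when both signals are shifted in time.

We add a free oscillation to the harmonic signal. With $Q,R\succ0$, $N\ge1$ and $k=0,\dots,N-1$, the problem is
$$
\begin{aligned}
\min\ \ &V_h+\|a\|^2+\sum_{k=0}^{N-1}\Big(\|x^k-x_h^k-\tilde x^k\|_Q^2+\|u^k-u_h^k-\tilde u^k\|_R^2\Big)\\
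\text{s.t. }\ &x^0=x(t),\quad x^{k+1}=Ax^k+Bu^k,\quad \underline y\le Ex^k+Fu^k\le\overline y,\\
&\tilde x^{k+1}=A\tilde x^k+B\tilde u^k,\quad x^N=x_h^N+\tilde x^N,\\
&\mathbf h\in\mathcal D_w,\quad \zeta=(\tilde x^0,\tilde u^0,\dots,\tilde u^{N-1}),\quad(\zeta,a)\in\mathcal K_N,\\
&|y_c-\mathrm jy_s|+a\le\min\{\overline y-\sigma-y_e,\ y_e-\underline y-\sigma\}.
\end{aligned}\tag{5}
$$
The applied input is $u^0$ from any minimizer. We assume separable constraints throughout this section. By Proposition 1, a minimizer then exists whenever (5) is feasible, and imposing $a=0$ recovers the formulation of [4].

### A. Properties of the formulation (5)

Let $\mathring x(\cdot)$ be the optimal reachable harmonic reference of [4]. It is the state trajectory of the single-term band signal of frequency $w$ that minimizes $V_h$. The proofs of the next two results follow the usual pattern for artificial references [1], [3]. All remaining proofs are in the appendix.

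**Theorem 1 (Recursive feasibility).** *For every reference with frequency in $W$, the feasibility region of (5) is $\mathcal X_N(W)$. Feasibility is preserved in closed loop under arbitrary changes of the reference, including changes of its frequency within $W$.*

**Theorem 2 (Asymptotic stability).** *Let the constraints be separable on $W$ and let $N$ be at least the controllability index. Fix a harmonic reference with frequency in $W$. Then $\mathring x(\cdot)$ is stable for the closed loop, and $\|x(t)-\mathring x(t)\|\to0$ exponentially for each $x(0)\in\mathcal X_N(W)$.*

### B. Solving the formulation (5)

It remains to express $\mathcal K_N$ by LMIs. Substitute $\omega=\tan(w/2)$ in (3) and clear denominators. For each $m$, we obtain an inequality
$$|c(\omega)|\le\sum_i\lambda_i\sqrt{p_i(\omega)}\quad\text{for all }\omega\in I. \tag{6}$$
Here $I$ is a compact interval and the $p_i$ are fixed real polynomials, positive on $I$. The complex polynomial $c$ depends linearly on $\gamma$ and has degree at most some fixed $D_0$.

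Call a real polynomial *reduced* if it is squarefree, positive on $I$, and equal to $1$ at the left endpoint of $I$. Each $p_i$ is $q_i^2$ times a reduced polynomial, where $q_i$ is a polynomial positive on $I$. Let $\pi_1,\dots,\pi_J$ be the distinct reduced polynomials that occur, and let $\mathcal I_1,\dots,\mathcal I_J$ be the corresponding classes of indices. Put $r_\nu=\sum_{i\in\mathcal I_\nu}\lambda_iq_i$.

**Lemma 1 (Splitting with bounded degree).** *There is an integer $D$, depending only on $I$, $D_0$ and the $p_i$, with the following property. For $\lambda\ge0$ and $\deg c\le D_0$, inequality (6) holds if and only if there are complex polynomials $c_1,\dots,c_J$ of degree at most $D$ such that*
$$c=\sum_{\nu=1}^Jc_\nu,\qquad \begin{bmatrix}r_\nu\pi_\nu&c_\nu\\ \overline{c_\nu}&r_\nu\end{bmatrix}\succeq0\ \text{ on }I\quad(\nu=1,\dots,J). \tag{7}$$

The essential point is that one degree $D$ serves for all $(c,\lambda)$, including those for which (6) is tight.

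**Theorem 3 (Exact semidefinite formulation).** *If the constraints are separable on $W$, then $\mathcal K_N$ and $\mathcal X_N(W)$ are SDR for every $N\ge0$. Thus (5) is a semidefinite program whose size depends neither on the reference nor on its frequency in $W$.*

**Remark 1.** Second-order cones do not suffice in general. Take $n_u=n_y=1$, $Y=1$ and $N\ge5$. The slice $\tilde u(0)=a=1$ of $\mathcal K_N$ projects onto $\operatorname{conv}\{(\cos w,\dots,\cos4w):w\in W\}$. The affine functions nonnegative on this set are the quartics nonnegative on an interval. That cone has no second-order cone representation [13].

## IV. Coupled constraints

We now take $E=0$ and consider $n_u$ identical, independent channels,
$$A=I_{n_u}\otimes A_0,\qquad B=I_{n_u}\otimes B_0. \tag{8}$$
The pair $(A_0,B_0)$ is controllable, has one input and order $n$, and $1$ is not an eigenvalue of $A_0$. The channels interact only through $\mathcal U$. A *chain of lags with pole $\mu$* is the channel whose states have transfer functions $(z-\mu)^{-1},\dots,(z-\mu)^{-n}$.

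**Theorem 4 (No exact semidefinite formulation).** *Consider (8) and suppose that $\mathcal U$ is not a parallelotope. Let $N\ge0$, with $A_0$ invertible if $N>0$. Assume one of the following:*

*(a) $n\ge31$, and $W$ is a sufficiently narrow sub-band of a given band $W_0$ on which $G(e^{\mathrm jw})$ has no poles. The permitted width depends only on the channel and on $W_0$.*

*(b) $W$ is arbitrary, and the channel is a chain of lags with pole $\mu\in[0,1)$ and order $n\ge n_0(W,\mu)$.*

*Then no SDR set $K$ satisfies*
$$\bigcup_{w\in W}\mathcal X_N(w)\subseteq K\subseteq\mathcal X_N(W). \tag{9}$$

The theorem allows LMIs of any size, with any number of auxiliary variables. It rules out every semidefinite formulation whose feasibility region lies between the two sets in (9).

**Corollary 1.** *Fix a band $W$ and input constraints with polytope $\mathcal U$. Then $\mathcal X_N(W)$ is SDR for every plant and every $N$ if and only if $\mathcal U$ is a parallelotope.*

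**Remark 2.** For the cone in (5), a long horizon has the same effect as a high plant order. Let $E=0$ and let $\mathcal U$ not be a parallelotope. The set of $N$ consecutive inputs of band signals, with $u_e$ ranging over $\mathcal U$, is obtained from $\mathcal K_N$ by linear constraints and projection. It is also the set $\mathcal X_0(W)$ of the chain of $N$ lags with $\mu=0$. Hence, for *every* plant, $\mathcal K_N$ is not SDR once $N\ge n_0(W,0)$. On sufficiently narrow bands, $N\ge31$ is enough.

## V. Case study

### A. Ball and plate system with box constraints

In [3, §V], each axis of the linearized ball and plate system is a chain of integrators, with bounds on the input, the plate angle and the ball velocity. Under a zero-order hold, the moduli of the three transfer functions are positive constants times
$$1,\qquad\frac{\sqrt{1+\omega^2}}{\omega^2},\qquad\frac{(3+\omega^2)\sqrt{1+\omega^2}}{\omega^3}.$$
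The constraints are separable on every band. The last two functions have a rational ratio, so $J=2$. Two $2\times2$ polynomial matrix inequalities per axis therefore describe the dual of $\mathcal K_N$ exactly.

### B. Hexagonal constraints

A regular hexagon is the average voltage set of a two-level three-phase inverter. In suitable coordinates it reads $|u_1|,|u_2|,|u_1-u_2|\le1$. Three consecutive sides have slacks
$$s_1=1-u_1,\qquad s_0=1-u_1+u_2,\qquad s_2=1+u_2,$$
which satisfy $s_1+s_2-s_0=1$. The proof of Theorem 4 uses only this relation and the thin ellipses that touch these three sides.

The case study of [4] places a hexagon on the position of a plant of order four per axis. Theorem 4 does not decide that low-order instance.

## VI. Conclusions

For separable constraints, the frequency of HMPC can be freed over a band exactly, at the price of passing from second-order cone to semidefinite programming. Among input polytopes, only parallelotopes allow this for all plants. The results concern exact formulations and do not exclude good approximations. The degree $D$ in Lemma 1 comes from a compactness argument, and we give no numerical estimate of it. The order $31$ in Theorem 4 has not been optimized.

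## Appendix

### Proof of Theorem 1

Since $w\in W$, the artificial reference $(x_h+\tilde x,u_h+\tilde u)$ in (5) consists of samples of a band signal. Conversely, every band signal arises in this way, with zero sine and cosine parameters. The feasibility region is therefore $\mathcal X_N(W)$ for every reference. Shifting a feasible trajectory and appending the next input of its band signal shows that the successor state lies in $\mathcal X_N(W)$. ∎

### Proof of Theorem 2

Let $\mathring{\mathbf h}(t)$ be the parameters of the optimal reachable harmonic reference. By [4, Lemma 1], they evolve by time shifts, so their offset cost $\mathring V$ is constant.

Call $p=(\mathbf h,\zeta,a)$ admissible if it satisfies the last two lines of (5). Put $\mathring p=(\mathring{\mathbf h},0,0)$ and $\Delta(p)=V_h+\|a\|^2-\mathring V$. Since $a\ge0$, the vector $\mathbf h$ lies in the convex set over which $\mathring{\mathbf h}$ minimizes $V_h$. Strong convexity and Proposition 1 then give a constant $C_1$ such that the initial states of the artificial references $p$ and $\mathring p$ differ by at most $C_1\sqrt{\Delta(p)}$.

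Let $L(t)$ be the optimal cost minus $\mathring V$. At the chosen minimizer $p$, put $d=x(t)-x_h^0-\tilde x^0$. Then, for some $C_2>0$,
$$L(t)\ge\Delta(p)+\|d\|_Q^2\ge C_2\|x(t)-\mathring x(t)\|^2.$$
Shifting the solution leaves $V_h$ and $a$ unchanged, so $L(t+1)\le L(t)-\|d\|_Q^2$.

By controllability in $N$ steps and the margin $\sigma$, there are $\epsilon,C>0$ with the following property. Any admissible artificial reference whose initial state is at distance $\delta\le\epsilon$ from $x(t)$ extends to a feasible solution with total stage cost at most $C\delta^2$. Taking $\mathring p$ gives $L(t)\le C\|x(t)-\mathring x(t)\|^2$ near $\mathring x(t)$. This proves stability.

Choose $\alpha\in(0,1]$ with $\alpha C_1\sqrt{L(0)}\le\epsilon/2$ and $4CC_1^2\alpha\le1$. If $\|d\|\le\epsilon/2$, the candidate $(1-\alpha)p+\alpha\mathring p$ gives
$$L(t)\le2C\|d\|^2+(2CC_1^2\alpha^2+1-\alpha)\Delta(p)\le2C\|d\|^2+(1-\alpha/2)L(t).$$
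Otherwise, $L(t)\le L(0)\le4L(0)\|d\|^2/\epsilon^2$. In both cases $L(t)$ is at most a constant, independent of $t$, times $\|d\|_Q^2$. Hence $L(t)$ decreases geometrically. ∎

### Proof of Lemma 1

We write $\|\cdot\|_I$ for the maximum norm on $I$. We first need polynomial approximation with an error that vanishes wherever a given function does.

**Lemma 2.** *Let $\Omega$ be a connected complex neighborhood of $I$, let $\mathcal V$ be a finite-dimensional space of holomorphic functions on $\Omega$, and let $\eta>0$. There is an integer $D$ such that, for every holomorphic $f$ with $|f|\le1$ on $\Omega$ and every $g\in\mathcal V$ with $\|g\|_I=1$, some polynomial $P$ of degree at most $D$ satisfies $|f-P|\le\eta|g|$ on $I$.*

*Proof.* Take strictly nested closed elliptical regions $\mathcal E_1\subset\mathcal E_2\subset\Omega$ with foci at the endpoints of $I$.

Fix $g_0$ in the unit sphere of $\mathcal V$. Choose an ellipse around $I$, inside $\mathcal E_1$, on which $g_0$ has no zero. By Rouché's theorem, all $g$ near $g_0$ have the same number of zeros inside it. Let $\psi_g$ be the monic polynomial with these zeros. By the minimum modulus principle, $|g/\psi_g|$ has a positive lower bound on $I$, uniformly for $g$ near $g_0$. By compactness of the sphere, there are $k$ and $b>0$ such that every unit $g$ satisfies $|g|\ge b|\psi_g|$ on $I$, for some monic $\psi_g$ of degree at most $k$ with zeros in $\mathcal E_1$.

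The function
$$\varphi(\omega)=\frac1{2\pi\mathrm j}\oint_{\partial\mathcal E_2}\frac{f(z)\,dz}{\psi_g(z)(z-\omega)}$$
is holomorphic and bounded on $\mathcal E_1$, uniformly in $f$ and $g$. By Hermite's formula, $f-\psi_g\varphi$ is a polynomial of degree less than $k$. By Bernstein's approximation theorem, there is a polynomial $P_0$ of uniformly bounded degree with $\|\varphi-P_0\|_I\le\eta b$. Take $P=f-\psi_g\varphi+\psi_gP_0$. ∎

Put $\rho_\nu=r_\nu\sqrt{\pi_\nu}$ and $\rho=\sum_\nu\rho_\nu$. The matrix inequality in (7) says $|c_\nu|\le\rho_\nu$, so (7) implies (6).

Conversely, assume $|c|\le\rho$ on $I$. The case $\lambda=0$ is trivial, so normalize $\sum_i\lambda_i=1$. Let $\Lambda_\nu=\sum_{i\in\mathcal I_\nu}\lambda_i$, relabel so that $\Lambda_1\ge1/J$, and set $\delta=1-\Lambda_1$. If $\delta=0$, take $c_1=c$ and the other $c_\nu$ zero. Assume now that $\delta>0$, and fix constants with $0<m\le\sqrt{p_i}\le M$ on $I$ for all $i$.

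*Step 1: the gap is at least proportional to $\delta$.* Let $g=\rho^2-|c|^2$, which is nonnegative on $I$. Write $i\not\sim l$ for indices in different classes. Then
$$g=g_0+\sum_{i\not\sim l}\lambda_i\lambda_l\sqrt{p_ip_l},$$
where $g_0$ lies in a fixed finite-dimensional space $\mathcal P$ of polynomials. In particular, $g$ lies in a fixed finite-dimensional space $\mathcal V$ of functions holomorphic near $I$.

For $i\not\sim l$, the function $\sqrt{p_ip_l}$ is a polynomial positive on $I$ times the square root of a nonconstant reduced polynomial. Distinct reduced polynomials represent distinct square classes of $\mathbb R(\omega)$, so their square roots are linearly independent over that field. Hence no convex combination of these functions $\sqrt{p_ip_l}$ is a polynomial. Their convex hull is compact, so it has positive distance from $\mathcal P$. Since $\sum_{i\not\sim l}\lambda_i\lambda_l\ge\delta/J$, there is $\kappa>0$, independent of $(c,\lambda)$, with
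$$\|g\|_I\ge\kappa\delta. \tag{10}$$

*Step 2: the classes $\nu\ge2$.* Define
$$\theta=\min\Big\{1,\frac{\kappa m}{4JM^3}\Big\},\qquad e=\frac{\theta g}{\|g\|_I},\qquad f_\nu=(1-e)\frac{\rho_\nu c}{\rho}.$$
Note that $0\le e\le1$ on $I$. Take a small fixed neighborhood $\Omega$ of $I$ on which $\operatorname{Re}\sqrt{p_i}\ge m/2$ and $|\sqrt{p_i}|\le2M$. There $|\rho|\ge m/2$. The functions $c$ and $e$ range over bounded subsets of finite-dimensional spaces. Thus $|f_\nu|\le C\Lambda_\nu$ on $\Omega$, with $C$ independent of $(c,\lambda)$.

If $\Lambda_\nu=0$, take $c_\nu=0$. Otherwise, apply Lemma 2 to $f_\nu/(C\Lambda_\nu)$ with $\eta=\theta m/C$. This gives a polynomial $c_\nu$ of uniformly bounded degree with $|c_\nu-f_\nu|\le m\Lambda_\nu e\le e\rho_\nu$ on $I$. Consequently,
$$|c_\nu|\le(1-e)\rho_\nu+e\rho_\nu=\rho_\nu,\qquad\Big|c_\nu-\frac{\rho_\nu c}\rho\Big|\le2e\rho_\nu.$$

*Step 3: the first class.* Let $c_1=c-\sum_{\nu\ge2}c_\nu$. By (10),
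$$|c_1|\le\frac{\rho_1|c|}\rho+2M\delta e\le\frac{\rho_1|c|}\rho+\frac{2M\theta}\kappa g.$$
On the other hand,
$$\rho_1-\frac{\rho_1|c|}\rho=\frac{\rho_1g}{\rho(\rho+|c|)}\ge\frac{m}{2JM^2}g.$$
The choice of $\theta$ gives $|c_1|\le\rho_1$. ∎

### Proof of Theorem 3

We use the matrix Markov–Lukács theorem [14]. A real symmetric matrix polynomial of degree at most $2k$ is positive semidefinite on $[\omega_1,\omega_2]$ if and only if it equals $S_0+(\omega-\omega_1)(\omega_2-\omega)S_1$, where $S_0$ and $S_1$ are sums of matrix squares of degrees at most $2k$ and $2k-2$. This is an LMI in the Gram matrices. Hermitian matrices reduce to real ones of twice the size.

Hence (7) is an SDR condition. By Lemma 1 and Proposition 1, the dual cone of $\mathcal K_N$ is SDR. Since $\mathcal K_N$ is closed, it equals its bidual and is SDR, and so is $\mathcal X_N(W)$. The cost and the other constraints of (5) are second-order cone representable. ∎

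### Proof of Theorem 4

We need four lemmas. The first two give the obstruction. The last two locate it in the polytope and in the plant.

**Lemma 3.** *Let $S=t^2-1$ and $\Psi(t,r)=\frac12r^2+rS^3+S^2$. For no integer $d\ge1$ is $\Psi(t,v^d)$ a sum of squares in $\mathbb R[t,v]$.*

*Proof.* Suppose $\Psi(t,v^d)=\sum_ih_i^2$. Each $h_i$ has degree at most $3$ in $t$ and at most $d$ in $v$. The coefficients $a_i(t)$ of $v^d$ satisfy $\sum_ia_i^2=1/2$, so they are constant.

At $t=\pm1$ the sum equals $v^{2d}/2$, which forces $h_i(\pm1,v)=a_iv^d$. Thus $h_i=a_iv^d+Sk_i$, with $k_i$ of degree at most $1$ in $t$. Substituting and dividing by $S$ gives
$$v^dS^2+S=2v^d\sum_ia_ik_i+S\sum_ik_i^2.$$
So $S$ divides $\sum_ia_ik_i$, which must vanish because of its degree in $t$. Then $\sum_ik_i^2=1+v^dS$, which is negative at $(t,v)=(0,2)$. This is a contradiction. ∎

**Lemma 4.** *Let $K$ be SDR. Let $\xi:W\times(0,\theta_0)\to K$ be bounded, and semialgebraic as a function of $(\tan(w/2),\theta)$. For all but finitely many interior points $w_0$ of $W$, there is no sequence $\varepsilon\downarrow0$ with affine functions $\ell_\varepsilon\ge0$ on $K$ such that*
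$$\ell_\varepsilon\big(\xi(w_0+4\varepsilon t,\varepsilon^6r)\big)\to\Psi(t,r)\quad\text{uniformly on }[0,1]\times(0,1]. \tag{11}$$

*Proof.* By [9, Theorem 3.4] and semialgebraic choice of a section, there is a finite-dimensional space of semialgebraic functions on $K$ such that every affine $\ell\ge0$ on $K$ is a sum of squares of its elements. Compose this space with $\xi$, and let $\mathcal V$ be the subspace of bounded functions. Since $\ell\circ\xi$ is bounded, it is a sum of squares of elements of $\mathcal V$.

We next recall the Puiseux theorem with a parameter, in the form needed. Let $f\in\mathcal V$ and $\omega=\tan(w/2)$. There is a nonzero polynomial $\Delta(\omega,\theta)$ such that, off its zero set, $f$ is continuous and is a root of a polynomial over $\mathbb R[\omega,\theta]$ whose leading coefficient and discriminant divide $\Delta$. Write $\Delta=\theta^k\Delta_1$ with $\Delta_1(\cdot,0)\not\equiv0$, and exclude the zeros of $\Delta_1(\cdot,0)$.

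At any other $w_0$, the roots form an unramified covering of a small complex bidisc with $\{\theta=0\}$ removed. The substitution $\theta=v^d$ trivializes this covering for a suitable $d$. For real $w$ and $v>0$, continuity makes $f(w,v^d)$ agree with one holomorphic root. That root has at most a pole along $v=0$, and boundedness of $f$ removes the pole. Applying this to a basis of $\mathcal V$ gives one $d$ for which all the functions $f(w,v^d)$ extend real-analytically to a neighborhood of $(w_0,0)$.

Give $w-w_0$ weight $1$ and $v$ weight $6/d$. Choose a basis of these germs adapted to the filtration by weighted order, so that its lowest-weight parts are linearly independent. Evaluate each basis element at $(w_0+4\varepsilon t,\varepsilon^{6/d}v)$ and divide by $\varepsilon$ raised to its order. The resulting vector $b_\varepsilon(t,v)$ converges uniformly on $[0,1]^2$ to a vector $b$ of linearly independent polynomials.

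Suppose (11) holds. With $r=v^d$, its left side is $b_\varepsilon^\top H_\varepsilon b_\varepsilon$ for some $H_\varepsilon\succeq0$. Its integral over $[0,1]^2$ is bounded, and $\int b_\varepsilon b_\varepsilon^\top\to\int bb^\top\succ0$. Hence the $H_\varepsilon$ are bounded. A limit point $H\succeq0$ gives the polynomial identity $\Psi(t,v^d)=b^\top Hb$, contrary to Lemma 3. ∎

**Lemma 5.** *If $\mathcal U$ is not a parallelotope, there are affine functions $s_0,\dots,s_4$, nonnegative on $\mathcal U$, and a sign $\kappa\in\{-1,1\}$ such that*
$$\sum_{i=0}^4\nu_is_i=1,\qquad(\nu_0,\dots,\nu_4)=(-\kappa,1,1,1,-1). \tag{12}$$
*Moreover, for small $\theta\ge0$ there are ellipses $\{u_e(\theta)+\operatorname{Re}(\hat u(\theta)e^{\mathrm j\phi}):\phi\in\mathbb R\}\subseteq\mathcal U$, continuous and semialgebraic in $\theta$, on which $s_3=s_4=0$ and*
$$
\begin{aligned}
s_0(u_e)&=2\gamma\theta,&s_0'(\hat u)&=-2\mathrm j\kappa\gamma\theta,\\
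s_1(u_e)&=\gamma,&s_1'(\hat u)&=-\gamma\big(\sqrt{1-\theta^2}+\mathrm j\theta\big),\\
s_2(u_e)&=\gamma,&s_2'(\hat u)&=\gamma\big(\sqrt{1-\theta^2}-\mathrm j\theta\big),
\end{aligned}\tag{13}
$$
*where $2\gamma=1/(1-\kappa\theta)$.*

*Proof.* Among the faces of $\mathcal U$ that are not parallelotopes, including $\mathcal U$ itself, let $\Phi$ have the least dimension $k$. Then $k\ge2$ and all facets of $\Phi$ are parallelotopes. We claim that some facet $\Phi_0$ has non-parallel neighbors $\Phi_1,\Phi_2$ across two of its own opposite facets.

Suppose not, and fix a facet $T$ of $\Phi$. Every neighbor $H$ of $T$ is then also a neighbor of the other facet $T^-$ parallel to $T$, and conversely. Moreover, $H$ has edges that run from $T$ to $T^-$. Any further neighbor $H'$ of $H$ contains such an edge. That edge spans the whole width of $\Phi$ between $T$ and $T^-$, so the other generators of the parallelotope $H'$ are parallel to $T$. Hence $H'$ is also a neighbor of $T$. Since the adjacency graph of facets is connected, the only facets are $T$, $T^-$ and the $2(k-1)$ neighbors of $T$. They form $k$ parallel pairs, so $\Phi$ is a parallelotope. This contradiction proves the claim.

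For $i=0,1,2$, let $s_i\ge0$ on $\mathcal U$ vanish there exactly on $\Phi_i$. Scale $s_1$ and $s_2$ so that $s_1+s_2=1$ on $\Phi_0$. Then $s_1+s_2-1=\kappa s_0$ on $\Phi$. We have $\kappa\ne0$ because $\Phi_1$ and $\Phi_2$ are not parallel, so we can scale $s_0$ to get $\kappa=\pm1$.

Let $s_3$ be a large multiple of an affine function that is nonnegative on $\mathcal U$ and vanishes there exactly on $\Phi$. Checking the vertices shows that $s_4=s_3+s_1+s_2-\kappa s_0-1$ is nonnegative on $\mathcal U$. It vanishes on $\Phi$, and (12) holds.

Consider the plane through the centers of $\Phi_0\cap\Phi_1$ and $\Phi_0\cap\Phi_2$ and a relative interior point of $\Phi$. The pair $(s_0,s_1)$ gives affine coordinates on it. The values in (13) respect the relation $s_1+s_2-\kappa s_0=1$, so they define an ellipse in this plane. In each row of (13) the mean equals the amplitude, so $s_0,s_1,s_2\ge0$ on the ellipse. For $\theta=0$, it is the segment between the two centers, which meets no other facet of $\Phi$. It therefore lies in $\Phi$ for small $\theta$. ∎

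Let $\mathcal R=\{c^\top(zI-A_0)^{-1}B_0:c\in\mathbb R^n\}$. For $w,w_0\in W$ write $\tau=(w-w_0)/4$, so that $|\tau|<1$.

**Lemma 6.** *Assume (a) or (b) of Theorem 4. Let $w_0\in W$, and let $f$ be a complex polynomial of degree at most $20$ with coefficients of modulus at most $2$. Then some $g\in\mathcal R$ satisfies*
$$g(1)=1,\qquad|g(e^{\mathrm jw})-f(\tau)|\le\tau^{14}\quad\text{for all }w\in W.$$

*Proof.* (a) By controllability, $\mathcal R$ consists of the real polynomials of degree less than $n$ divided by $\det(zI-A_0)$. Prescribe the value at $1$, the derivatives of orders $0,\dots,14$ at $e^{\mathrm jw_0}$ that match $f(\tau)$, and their conjugates at $e^{-\mathrm jw_0}$. These $31$ Hermite conditions determine a real numerator of degree at most $30$, bounded uniformly in $f$ and $w_0\in W_0$. By Taylor's theorem the error is at most $C|\tau|^{15}$. This suffices when $W$ has width at most $4/C$.

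(b) Take small disjoint closed neighborhoods of the arc $e^{\mathrm jW}$, its conjugate and the point $1$. Choose them symmetric under conjugation, not containing $\mu$, and with connected complement. Define a target function as $f(\tau)$ with $w=-\mathrm j\log z$ on the first, as its reflection on the second, and as $1$ on the third.

Apply Runge's theorem to $(z-\mu)$ times the target, and symmetrize. This shows that the target is a uniform limit of real polynomials in $(z-\mu)^{-1}$ without constant term. As $f$ and $w_0$ vary, the targets stay in a bounded subset of a finite-dimensional space. So, given $\eta>0$, one order $n_0\ge31$ achieves an error of at most $\eta$ at $z=1$ and in the $C^{14}(W)$ norm, for all targets.

Now correct the value at $1$ and the derivatives at $w_0$ by the interpolation of part (a), using the first $31$ lags. The $C^{14}$ error remains $O(\eta)$, uniformly. Taylor's theorem bounds the error by $C\eta\tau^{14}$, with $C$ independent of $\eta$. Take $\eta=1/C$. ∎

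We now prove the theorem.

*Step 1: valid inequalities.* For $w_0\in W$ and $0<\varepsilon\le1/2$, define
$$\alpha=1-\varepsilon^8(\tau^2-\varepsilon^2)^2,\qquad\beta=-(\tau^2-\varepsilon^2)^3.$$
On $W$ we have $0\le\alpha\le1$, $\beta\ge-1$ and $\beta_+^2\le1-\alpha$. Therefore
$$\alpha^2+\beta_+^2\le1. \tag{14}$$
Geometrically, the curve $(\alpha,\beta)$ passes close to $(1,0)$, a non-exposed point of the convex set (14).

Let $(f_0,\dots,f_4)=(-\mathrm j\kappa(1+\beta),\ \alpha,\ -\alpha,\ 0,\ 0)$. By (14) and $\beta\ge-1$, we have $|f_i-\mathrm j\beta_+\nu_i|\le1$ for every $i$. Apply Lemma 6 to $(1-\tau^{14})f_i$ to get $g_i\in\mathcal R$. Then $g_i(1)=1$ and
$$\big|g_i(e^{\mathrm jw})-\mathrm j(1-\tau^{14})\beta_+\nu_i\big|\le1\quad\text{on }W. \tag{15}$$

By (8), there is a real vector $c_\varepsilon$ with $c_\varepsilon^\top G(z)u=\sum_ig_i(z)s_i'(u)$ for all $u$. Put $L_\varepsilon(x)=c_\varepsilon^\top x+\sum_is_i(0)$. At the initial state of a band signal,
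$$L_\varepsilon(x)=\sum_is_i(u_e)+\operatorname{Re}\sum_l\sum_ig_i(e^{\mathrm jw_l})s_i'(\hat u_l). \tag{16}$$
By (12), $\sum_i\nu_is_i'=0$. We may thus replace each $g_i$ in (16) by the expression inside the modulus in (15). Proposition 2 then gives $L_\varepsilon\ge0$ on $\mathcal X_0(W)$.

*Step 2: their limit.* Using the ellipses of Lemma 5, define
$$\xi(w,\theta)=G(1)u_e(\theta)+\operatorname{Re}\big(G(e^{\mathrm jw})\hat u(\theta)\big)\in\mathcal X_0(w).$$
This map is bounded, semialgebraic in $(\tan(w/2),\theta)$, and independent of $w_0$ and $\varepsilon$. Substituting (13) in (16) gives, uniformly in $\varepsilon$,
$$L_\varepsilon(\xi(w,\theta))=2\gamma\Big(1-\alpha\sqrt{1-\theta^2}-\beta\theta\Big)+O(\tau^{14}).$$
For $w_0$ interior to $W$, set $\tau=\varepsilon t$ and $\theta=\varepsilon^6r$. Then $\alpha=1-\varepsilon^{12}S^2$, $\beta=-\varepsilon^6S^3$ and $2\gamma\to1$. Hence, uniformly on $[0,1]\times(0,1]$,
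$$\varepsilon^{-12}L_\varepsilon\big(\xi(w_0+4\varepsilon t,\varepsilon^6r)\big)\to\Psi(t,r). \tag{17}$$

*Step 3: the horizon.* Suppose that an SDR set $K$ satisfies (9). Let $\mathcal U_0=\{u:\underline y\le Fu\le\overline y\}$, and let $\mathcal P$ be the polytope $-\sum_{k=0}^{N-1}A^kB\,\mathcal U_0$, with $\mathcal P=\{0\}$ if $N=0$. Since $A^N$ is invertible,
$$\mathcal X_0(w)+\mathcal P\subseteq A^NK\subseteq\mathcal X_0(W)+\mathcal P\quad\text{for all }w\in W.$$
For each vertex $p$ of $\mathcal P$, Lemma 4 applies to the SDR set $A^NK$ and the map $\xi+p$. Choose an interior $w_0$ outside all the finitely many exceptional sets.

Along some sequence $\varepsilon\downarrow0$, one fixed vertex $p$ minimizes $c_\varepsilon^\top x$ over $\mathcal P$. By Step 1, the functions $\ell_\varepsilon(x)=\varepsilon^{-12}L_\varepsilon(x-p)$ are then nonnegative on $A^NK$. By (17), they satisfy (11) for the map $\xi+p$. This contradicts Lemma 4. ∎

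### Proof of Corollary 1

By Proposition 2, $\mathcal X_0(W)$ depends on $\mathcal U$ but not on the inequalities that describe it. A parallelotope has a description with a square invertible matrix, and that description is separable. By Theorem 3, $\mathcal X_0(W)$ is SDR, and hence so is $\mathcal X_N(W)$. For any other polytope, apply Theorem 4(b) with $\mu=1/2$. This gives one stable plant that is a counterexample for all $N$. ∎
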